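\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\RL}[1]{{}_{-\infty}\mathcal{D}_x^{#1}}

\begin{document}

\title{The sharp isoperimetric inequality for plane curves\\
of finite fractional length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We solve the isoperimetric problem for closed plane curves when the
velocity is replaced by the Marchaud difference quotient of order
$\alpha\in(1/2,1)$, so that length becomes the scale-invariant
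$W^{\alpha,1/\alpha}$ energy. The maximizers of the area are exactly the
circles with a M\"obius parametrization. More generally, we find the best
constant and all cases of equality in the $L^{2\alpha}$ bound for the
winding number. The limits $\alpha=1/2$ and $\alpha=1$ are the inequalities
of Douglas and of Banchoff and Pohl. For the $W^{\alpha,q}$ energy with
chordal kernel, the uniformly parametrized circle is optimal if and only if
$1/\alpha\le q\le 1/(1-\alpha)$.
\end{abstract}

\noindent\textbf{Mathematics Subject Classification 2020:}
49Q10, 26A33, 46E35, 52A40.


\section{Introduction}

Among closed plane curves of a given length, the circle encloses the largest
area. This theorem gave its name to all variational problems with integral
constraints. The Euler--Lagrange equation singles out the circle as a
candidate, but a further argument is needed to show that no other curve
does better.

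For fractional problems, Almeida, Ferreira and Torres \cite{AFT} obtained
the multiplier rule with Riemann--Liouville derivatives. They allowed the
memory of the derivative to begin before the interval of integration, and
they also treated the order as an unknown. Their conditions are necessary
ones. This leaves the question of whether the isoperimetric theorem itself
has a fractional version, with a best constant and a complete list of
optimal curves.

We show that it does, for every order $\alpha\in(1/2,1)$, when a
$2\pi$-periodic curve is measured by
\begin{equation}
\label{length}
\cL_\alpha(\gamma)=\int_0^{2\pi}\!\!\int_0^\infty
\left|\frac{\gamma(x)-\gamma(x-t)}{t^\alpha}\right|^{1/\alpha}\frac{dt}{t}\,dx .
\end{equation}
The integral of this difference quotient against $dt/t$ is a multiple of the
Riemann--Liouville derivative. In \eqref{length} the modulus is taken before
that integration. This matters: with the $L^{1/\alpha}$ norm of the
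derivative itself, the uniformly parametrized circle is not optimal
(Remark~\ref{rem:RL}). If $n_\gamma$ is the winding number of $\gamma$ and
$\ell_\alpha$ is the value of \eqref{length} on the unit circle, our main
result reads
$$
\int_{\C}|n_\gamma(w)|^{2\alpha}\,dw\le
\pi\left(\frac{\cL_\alpha(\gamma)}{\ell_\alpha}\right)^{2\alpha}.
$$
The curve need not be simple, rectifiable or even continuous.

The two limiting cases are classical. At $\alpha=1/2$ the functional
\eqref{length} is the one with which Douglas solved Plateau's problem
\cite{Douglas}, and at $\alpha=1$ one obtains the inequality
$4\pi\int n_\gamma^2\le L^2$ of Banchoff and Pohl \cite{BP}. In between,
area estimates with non-optimal constants go back to Young \cite{Young}. The
winding number of an $\alpha$-H\"older curve is known to lie in $L^q$ for
$1\le q<2\alpha$ \cite{DLI,Olbermann,Zust}. To our knowledge, the best
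constant was not known for any intermediate order, even for simple curves.

If $\gamma$ is confined to a circle, our inequality becomes the sharp form
of a degree estimate of Bourgain, Brezis and Mironescu \cite{BBM2}. That
problem is studied in \cite{MMS}, and we claim no novelty for this special
case. The isoperimetric inequality for the fractional perimeter of a set
\cite{AL,FS}, and the recent sharp comparisons of that perimeter with the
ordinary one \cite{FI,LYYYZ}, concern a different quantity. Unlike these
perimeters, $\cL_\alpha$ depends on the parametrization, so symmetrization of
the enclosed region does not apply to it directly.

Our proof writes $\cL_\alpha$ as an average of Douglas functionals over all
stereographic images of the curve. Each of these is bounded below by a
quantity that depends only on the winding number. An entropy identity in
hyperbolic space then reduces the problem to the Riesz rearrangement
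inequality. This last step is in the spirit of Ledoux's semigroup proofs of
isoperimetric inequalities \cite{Ledoux}.

Section~\ref{sec2} contains the definitions and the standard results that we
use. The inequality is proved in Section~\ref{sec3}
(Theorems~\ref{main} and \ref{solution}). In Section~\ref{sec4} we determine
all orders and exponents for which the circle is optimal, and in
Section~\ref{sec5} we optimize over the curve and the order together.


\section{Preliminaries on fractional length and area}
\label{sec2}

A \emph{closed curve} is a locally integrable $2\pi$-periodic function
$\gamma:\R\to\C$, defined up to null sets. We denote its Fourier
coefficients by $\hat\gamma_m$ and its harmonic extension to the unit disc
$\D$ by $\tilde\gamma$. The symbols $dw$, $dz$ and $d\zeta$ stand for planar
Lebesgue measure.

For smooth $\gamma$ and $0<\alpha<1$, the left Riemann--Liouville derivative
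with lower bound $-\infty$ is given by Marchaud's formula \cite[\S19]{SKM}:
$$
\RL{\alpha}\gamma(x)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty
\frac{\gamma(x)-\gamma(x-t)}{t^{\alpha}}\,\frac{dt}{t}
=\sum_{m\ne0}(im)^\alpha\hat\gamma_me^{imx}.
$$

\begin{defn}
For $1/2\le\alpha<1$, the \emph{fractional length} of order $\alpha$ is the
functional \eqref{length}. The same formula is used for curves in $\R^3$.
\end{defn}

Throughout, $p=1/\alpha$. Since
$\sum_{j\in\mathbb Z}(t+2\pi j)^{-2}=|e^{it}-1|^{-2}$, we have
\begin{equation}
\label{chord}
\cL_\alpha(\gamma)=\frac12\int_0^{2\pi}\!\!\int_0^{2\pi}
\frac{|\gamma(x)-\gamma(y)|^p}{|e^{ix}-e^{iy}|^2}\,dx\,dy .
\end{equation}
In particular, the unit circle $e^{ix}$ has fractional length
\begin{equation}
\label{ell}
\ell_\alpha=\pi\int_0^{2\pi}\Big(2\sin\frac t2\Big)^{p-2}dt
=2\pi^2\,\frac{\Gamma(p-1)}{\Gamma(p/2)^2}.
\end{equation}
For $\alpha=1/2$, Parseval's identity gives Douglas' formula
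\begin{equation}
\label{douglas}
\cL_{1/2}(\gamma)=2\pi^2\sum_m|m||\hat\gamma_m|^2
=\pi\int_0^{2\pi}|\RL{1/2}\gamma|^2dx
=\pi\int_\D|\nabla\tilde\gamma|^2d\zeta .
\end{equation}

\begin{lem}
\label{embedding}
If $1/2<\alpha<1$ and $\cL_\alpha(\gamma)<\infty$, then
$\cL_{1/2}(\gamma)<\infty$.
\end{lem}

\begin{proof}
By the Hardy--Littlewood theorem \cite[Ch.~XII, \S9]{Zygmund}, periodic
fractional integration of order $\alpha-1/2$ is bounded from $L^p$ to $L^2$.
Hence
$$
\sum_{m\neq0}|m|^{1-2\alpha}|\hat\gamma_m|^2|1-e^{-imt}|^2
\le C\|\gamma-\gamma(\cdot-t)\|_{L^p(0,2\pi)}^2 .
$$
Apply to both sides the quasi-norm of $L^{p/2}((0,\infty),t^{-2}dt)$, which
is superadditive on nonnegative functions because $p<2$. The quasi-norm of
$|1-e^{-imt}|^2$ is a constant times $|m|^{2\alpha}$, so
$\sum|m||\hat\gamma_m|^2\le C'\cL_\alpha(\gamma)^{2\alpha}$.
\end{proof}

Suppose that $\cL_{1/2}(\gamma)<\infty$. By \eqref{douglas}, the Jacobian
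$J$ of $\tilde\gamma$ is integrable. For $\rho<1$ let $n_\rho$ be the winding
number of the smooth curve $\gamma_\rho(x)=\tilde\gamma(\rho e^{ix})$. The
degree formula says that, for bounded Borel functions $\varphi$,
\begin{equation}
\label{degree}
\int_\C\varphi\,n_\rho\,dw=\int_{|\zeta|<\rho}\varphi(\tilde\gamma)\,J\,d\zeta .
\end{equation}
Thus $\|n_{\rho'}-n_\rho\|_{L^1}\le\int_{\rho<|\zeta|<\rho'}|J|$ for
$\rho<\rho'$, and $n_\rho$ converges in $L^1(\C)$ as $\rho\to1$.

\begin{defn}
The \emph{winding number} of $\gamma$ is the integer-valued function
$n_\gamma=\lim_{\rho\to1}n_\rho$. The \emph{area} enclosed by $\gamma$ is
\begin{equation}
\label{area}
\cA(\gamma)=\int_\C n_\gamma\,dw=\int_\D J\,d\zeta=\pi\sum_m m|\hat\gamma_m|^2 .
\end{equation}
\end{defn}

If $\gamma$ is continuous, then $\gamma_\rho\to\gamma$ uniformly, and
$n_\gamma$ is the usual winding number at almost every point off the curve.
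We shall use the level sets
$$
\Omega_k=\{n_\gamma\ge k\},\qquad \Omega_{-k}=\{n_\gamma\le-k\},\qquad k=1,2,\dots
$$
They have finite measure, and $|n_\gamma|=\sum_{k\ne0}\mathbf 1_{\Omega_k}$.

We recall two standard tools. For a planar set $\Omega$ of finite measure,
let $\Omega^*$ be the disc of the same measure centred at $0$. The Riesz
rearrangement inequality \cite[Theorem~3.7]{LL} gives, for a nonnegative,
radially nonincreasing kernel $K$,
\begin{equation}
\label{riesz}
\int_G K*\mathbf 1_\Omega\le\int_{G^*}K*\mathbf 1_{\Omega^*}.
\end{equation}
Next, let $U$ be the open unit ball of $\R^3$ and $\sigma$ the area measure
on $S^2=\partial U$. Every $v\in BV(U)$ has a trace $v|_{S^2}$, and taking
traces commutes with composition by Lipschitz functions. If $v$ is extended
by zero, its gradient on $S^2$ is the measure $-v(\xi)\,\xi\,d\sigma(\xi)$.
Moreover, the Gauss--Green and coarea formulas hold \cite[Ch.~3]{AFP}:
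\begin{equation}
\label{BV}
Dv(U)=\int_{S^2}v(\xi)\,\xi\,d\sigma(\xi),\qquad
|Dv|(U)=\int_\R|D\mathbf 1_{\{v>t\}}|(U)\,dt .
\end{equation}


\section{Main results}

\subsection{The fractional isoperimetric inequality}
\label{sec3}

In this subsection $1/2<\alpha<1$, so that $1<p<2$. Given $l>0$, we consider
the problem
\begin{equation}
\label{problem}
\cA(\gamma)\longrightarrow\max,\qquad \cL_\alpha(\gamma)=l,
\end{equation}
over all closed curves. It will be solved by the next theorem. Recall that a
\emph{Blaschke product of degree} $d\ge1$ is a function
$$
B(\zeta)=e^{i\theta}\prod_{j=1}^d\frac{\zeta-b_j}{1-\bar b_j\zeta},
\qquad \theta\in\R,\quad b_j\in\D .
$$

\begin{thm}
\label{main}
Let $1/2<\alpha<1$. Every closed curve with $\cL_\alpha(\gamma)<\infty$
satisfies
\begin{equation}
\label{iso}
\int_\C|n_\gamma|^{2\alpha}dw\le
\pi\left(\frac{\cL_\alpha(\gamma)}{\ell_\alpha}\right)^{2\alpha}.
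\end{equation}
A nonconstant curve gives equality if and only if $\gamma$ or $\bar\gamma$
has the form $c+RB(e^{ix})$, where $c\in\C$, $R>0$ and $B$ is a Blaschke
product of finite degree.
\end{thm}

We prepare the proof with three lemmas. Let $\HH=\C\times(0,\infty)$, with
points $Z=(z,r)$ and measure $dZ=dz\,dr$. To each $Z$ we attach the
stereographic map $\psi_Z:\C\to S^2\subset\C\times\R$ and its conformal
factor $\kappa_Z$:
$$
\psi_Z(w)=\frac{\big(2r(w-z),\ r^2-|w-z|^2\big)}{r^2+|w-z|^2},\qquad
\kappa_Z(w)=\frac{2r}{r^2+|w-z|^2}.
$$
Write $\psi_Z=(\psi^1,\psi^2,\psi^3)$. Direct computation gives
\begin{gather}
|\psi_Z(a)-\psi_Z(b)|^2=\kappa_Z(a)\kappa_Z(b)|a-b|^2,\qquad
\partial_{w_1}\psi_Z\times\partial_{w_2}\psi_Z=\kappa_Z^2\,\psi_Z,
\label{stereo}\\
r\nabla_Z\log\kappa_Z=(\psi^1,\psi^2,-\psi^3),\qquad
\Big(\Delta_z+\partial_r^2-\frac1r\partial_r\Big)\kappa_Z^2=0 .
\label{poisson}
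\end{gather}
The first lemma reduces every order to the order $1/2$.

\begin{lem}
\label{average}
There is a constant $c_p\in(0,\infty)$ such that, for every closed curve,
$$
c_p\,\cL_\alpha(\gamma)=\int_\HH\cL_{1/2}(\psi_Z\circ\gamma)\,r^{p-3}\,dZ .
$$
\end{lem}

\begin{proof}
Let $a\ne b$ be points of $\C$, regarded as boundary points of $\HH$. By
\eqref{stereo},
$$
\int_\HH|\psi_Z(a)-\psi_Z(b)|^2r^{p-3}dZ
=4|a-b|^2\int_\HH\frac{r^{p-1}\,dZ}{|Z-a|^2|Z-b|^2}.
$$
The integral converges near $a$ and $b$ because $p>0$, and at infinity
because $p<2$. By translation, rotation and scaling, this expression equals
$c_p|a-b|^p$. Now use \eqref{chord} and Tonelli's theorem.
\end{proof}

For a set $\Omega\subset\C$ of finite measure, we introduce the normalized
area and the vector area of its image on the sphere:
$$
u_\Omega(Z)=\frac1{4\pi}\int_\Omega\kappa_Z^2\,dw,\qquad
V_\Omega(Z)=\int_\Omega\psi_Z\,\kappa_Z^2\,dw=\int_{\psi_Z(\Omega)}\xi\,d\sigma(\xi).
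$$
The function $u_\Omega$ is the harmonic measure of $\Omega$ in hyperbolic
space. With $\nabla$ the Euclidean gradient in $Z$, \eqref{poisson} gives
\begin{equation}
\label{gradient}
|V_\Omega|=2\pi r|\nabla u_\Omega| .
\end{equation}
The second lemma removes the parametrization from the problem.

\begin{lem}
\label{filling}
Let $\cL_{1/2}(\gamma)<\infty$, $Z\in\HH$, and
$F=(F^1,F^2,F^3)=\psi_Z\circ\gamma$. Then
\begin{gather}
\cL_{1/2}(F)\ge2\pi\sum_{k\ne0}|V_{\Omega_k}(Z)|,\label{fill}\\
\cA(F^1+iF^2)=\int_\C n_\gamma\,\psi^3\kappa_Z^2\,dw .\label{proj}
\end{gather}
For $\gamma(x)=e^{ix}$, equality holds in \eqref{fill} for every $Z$.
\end{lem}

\begin{proof}
Assume first that $\gamma$ is smooth. We may suppose that it is not
constant. By the strong maximum principle for $|\tilde F|^2$, the harmonic
extension $\tilde F$ maps $\D$ into the open ball $U$. Define two finite
vector measures, carried by $U$ and $S^2$ respectively:
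$$
\int X\cdot d\mu_1=\int_\D X(\tilde F)\cdot
(\partial_1\tilde F\times\partial_2\tilde F)\,d\zeta,\qquad
d\mu_2=n_\gamma(\psi_Z^{-1}(\xi))\,\xi\,d\sigma(\xi).
$$
Both $\tilde F$ and $\psi_Z\circ\tilde\gamma$ have boundary values $F$.
Stokes' theorem, \eqref{stereo} and \eqref{degree} with $\rho=1$ give, for
every smooth vector field $X$,
\begin{equation}
\label{stokes}
\int\operatorname{curl}X\cdot d\mu_1=\int_0^{2\pi}X(F)\cdot F'\,dx
=\int\operatorname{curl}X\cdot d\mu_2 .
\end{equation}
The choice $X(\xi)=\frac12(-\xi_2,\xi_1,0)$ proves \eqref{proj}.

By \eqref{stokes}, the measure $\mu_1-\mu_2$ is curl free, so it equals $Dv$
for some $v\in BV_{\rm loc}(\R^3)$. This function is constant outside
$\overline U$, and we take the constant to be zero. Comparing the two sides
of $Dv=\mu_1-\mu_2$ on $S^2$, we see that the trace of $v$ from inside is
$n_\gamma\circ\psi_Z^{-1}$. Comparing them on $U$ and using \eqref{douglas},
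we get
$$
|Dv|(U)\le\int_\D|\partial_1\tilde F\times\partial_2\tilde F|\,d\zeta
\le\frac12\int_\D|\nabla\tilde F|^2d\zeta=\frac{\cL_{1/2}(F)}{2\pi}.
$$
For $k\ge1$ put
$$
v_k=\min\{1,(v-k+1)_+\},\qquad v_{-k}=\min\{1,(-v-k+1)_+\}.
$$
Since $n_\gamma$ is integer valued, the trace of $v_k$ is the indicator of
$\psi_Z(\Omega_k)$ for each $k\ne0$. The two formulas in \eqref{BV} yield
$$
\sum_{k\ne0}|V_{\Omega_k}(Z)|=\sum_{k\ne0}|Dv_k(U)|
\le\sum_{k\ne0}|Dv_k|(U)=|Dv|(U),
$$
which proves \eqref{fill} for smooth curves.

For general $\gamma$, apply this to $\gamma_\rho$ and let $\rho\to1$. The
quotients $(\gamma_\rho(x)-\gamma_\rho(y))/|e^{ix}-e^{iy}|$ converge to that
of $\gamma$ almost everywhere and, by \eqref{douglas}, in $L^2$. Since
$\psi_Z$ is Lipschitz, the generalized dominated convergence theorem gives
$\cL_{1/2}(\psi_Z\circ\gamma_\rho-F)\to0$. Thus the left sides of
\eqref{fill} and \eqref{proj} converge. Also, $n_\rho\to n_\gamma$ in $L^1$,
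so the indicators of the level sets converge in $L^1$. As $\kappa_Z$ is
bounded, \eqref{proj} passes to the limit, and so does \eqref{fill} by
Fatou's lemma.

Finally, let $\gamma(x)=e^{ix}$. Then $F$ goes once around a circle of some
radius $R$, which bounds the spherical cap $\psi_Z(\D)$. Hence
$|V_\D(Z)|=\pi R^2$. On the other hand, by \eqref{chord} and \eqref{stereo},
\[
\cL_{1/2}(F)=\frac12\left(\int_0^{2\pi}\kappa_Z(e^{ix})\,dx\right)^2
=\frac12(2\pi R)^2=2\pi|V_\D(Z)| .\qedhere
\]
\end{proof}

These two lemmas lead us to the set function
$$
\cP(\Omega)=\int_\HH|\nabla u_\Omega|\,r^{p-2}\,dZ,
$$
which is invariant under translations and homogeneous of degree $p$ under
dilations. Indeed, together with Lemma~\ref{embedding} and \eqref{gradient},
they show that for curves of finite fractional length
\begin{equation}
\label{reduction}
c_p\,\cL_\alpha(\gamma)\ge4\pi^2\sum_{k\ne0}\cP(\Omega_k),
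\qquad\text{and that}\qquad c_p\,\ell_\alpha=4\pi^2\,\cP(\D).
\end{equation}
In particular, $0<\cP(\D)<\infty$. The third lemma is the isoperimetric
inequality for $\cP$.

\begin{lem}
\label{sets}
If $0<|\Omega|<\infty$, then
$$
\cP(\Omega)\ge\cP(\Omega^*)=(|\Omega|/\pi)^{p/2}\,\cP(\D).
$$
Equality holds only if $\Omega$ is a disc, up to a null set.
\end{lem}

\begin{proof}
Write $u=u_\Omega$ and $u_*=u_{\Omega^*}$. Both take values in $(0,1)$.

\emph{Step 1: a gradient bound.} The set $\psi_Z(\Omega)$ has area $4\pi u$.
Let $e$ be a unit vector. Among subsets of $S^2$ with this area, the integral
of $\xi\cdot e$ is largest for the cap $\{\xi\cdot e>1-2u\}$, and only for
that cap up to null sets. Its value there is $4\pi u(1-u)$. By
\eqref{gradient},
\begin{equation}
\label{pick}
r|\nabla u|\le2u(1-u).
\end{equation}
(This comparison with caps is the one used in the Schwarz lemma for
hyperbolic harmonic functions \cite{Burgeth}.) Stereographic projection
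preserves circles, and $\Omega$ has finite measure. So equality in
\eqref{pick} at a single point forces $\Omega$ to be a disc, while for a disc
equality holds everywhere. Consequently,
\begin{equation}
\label{fisher}
\cP(\Omega)\ge\frac12\int_\HH\frac{|\nabla u|^2}{u(1-u)}\,r^{p-1}dZ,\qquad
\cP(\Omega^*)=\frac12\int_\HH\frac{|\nabla u_*|^2}{u_*(1-u_*)}\,r^{p-1}dZ .
\end{equation}

\emph{Step 2: an entropy identity.} Fix $\varepsilon>0$ and define
\begin{equation}
\label{eta}
\eta(y)=\int_0^1\frac{\min\{y,t\}-yt}{t(1-t)+\varepsilon}\,dt,\qquad 0\le y\le1 .
\end{equation}
This function is smooth and nonnegative, with $\eta(0)=\eta(1)=0$ and
$\eta''(y)=-1/(y(1-y)+\varepsilon)$. Put
$$
S(r)=\int_\C\eta(u(z,r))\,dz,\qquad
I(r)=\int_\C\frac{|\nabla u|^2}{u(1-u)+\varepsilon}\,dz .
$$
We have $u(\cdot,r)=K_r*\mathbf 1_\Omega$, where
$K_r(z)=\pi^{-1}r^2(r^2+|z|^2)^{-2}$ is an approximate identity. Thus
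$\int u(z,r)\,dz=|\Omega|$, and $u(\cdot,r)\to\mathbf 1_\Omega$ in $L^1$ as
$r\to0$. Since $\eta$ is Lipschitz and $\eta(\mathbf 1_\Omega)=0$, the
function $S$ is bounded and $S(0+)=0$.

Differentiating the kernel gives $r|\nabla u|+r^2|\nabla^2u|\le Cu$. Also,
$K_r\le CK_{r_0}$ for $r_0/2\le r\le2r_0$. We may therefore differentiate $S$
twice under the integral sign, and $\int\Delta_z\eta(u)\,dz=0$. By
\eqref{poisson},
$$
\Big(\Delta_z+\partial_r^2-\frac1r\partial_r\Big)\eta(u)=\eta''(u)|\nabla u|^2,
\qquad\text{so}\qquad S''-\frac{S'}{r}=-I .
$$
In the variable $\tau=r^2$ this reads $4\tau\,d^2S/d\tau^2=-I$. So $S$ is a
bounded concave function of $\tau$, and $dS/d\tau\to0$ at infinity.
Integrating twice and using $S(0+)=0$, we obtain
$$
S(r)=\frac12\int_0^\infty\min\{r^2,h^2\}\,I(h)\,\frac{dh}{h}.
$$
Since $\int_0^\infty\min\{r^2,h^2\}\,r^{p-3}dr=2h^p/(p(2-p))$, Tonelli's
theorem gives
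\begin{equation}
\label{entropy}
\int_\HH\frac{|\nabla u|^2}{u(1-u)+\varepsilon}\,r^{p-1}dZ
=p(2-p)\int_0^\infty S(r)\,r^{p-3}dr .
\end{equation}
The same identity holds for $u_*$ and the corresponding function $S_*$.

\emph{Step 3: rearrangement.} Fix $r>0$ and $0<t<1$, and let
$G=\{z:u(z,r)>t\}$. This set has finite measure. By \eqref{riesz},
$$
\int_\C(u-t)_+\,dz=\int_G(u-t)\,dz\le\int_{G^*}(u_*-t)\,dz\le\int_\C(u_*-t)_+\,dz .
$$
Moreover,
$$
\int_\C(\min\{u,t\}-ut)\,dz=(1-t)|\Omega|-\int_\C(u-t)_+\,dz,
$$
and likewise for $u_*$. It follows from \eqref{eta} that $S(r)\ge S_*(r)$.
Hence the left side of \eqref{entropy} is at least as large for $u$ as for
$u_*$. Let $\varepsilon\to0$ by monotone convergence. Then \eqref{fisher}
gives $\cP(\Omega)\ge\cP(\Omega^*)$.

If $\cP(\Omega)=\cP(\Omega^*)$, the first relation in \eqref{fisher} is an
equality of finite numbers. Then \eqref{pick} is an equality wherever
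$\nabla u\ne0$. Such points exist because $u$ is not constant, so $\Omega$ is
a disc by Step~1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Note that $1/(2\alpha)=p/2$. Minkowski's inequality, Lemma~\ref{sets} and
\eqref{reduction} give, in this order,
\begin{equation}
\label{chain}
\|n_\gamma\|_{L^{2\alpha}}\le\sum_{k\ne0}|\Omega_k|^{p/2}
\le\pi^{p/2}\sum_{k\ne0}\frac{\cP(\Omega_k)}{\cP(\D)}
\le\pi^{p/2}\,\frac{\cL_\alpha(\gamma)}{\ell_\alpha}.
\end{equation}
Raising to the power $2\alpha$ proves \eqref{iso}.

Equality in \eqref{iso} is preserved by translations, dilations and complex
conjugation of the curve. Let $\gamma(x)=B(e^{ix})$ with $B$ of degree $d$,
so that $n_\gamma=d\,\mathbf 1_\D$. If $H$ is the harmonic extension of
$\psi_Z(e^{ix})$, then $H\circ B$ is that of $\psi_Z\circ\gamma$. Since $B$
is holomorphic and covers $\D$ exactly $d$ times, the Dirichlet integral of
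$H\circ B$ is $d$ times that of $H$. By \eqref{douglas} and
Lemma~\ref{average}, $\cL_\alpha(\gamma)=d\,\ell_\alpha$. Both sides of
\eqref{iso} are then equal to $\pi d^{2\alpha}$.

Conversely, suppose that a nonconstant $\gamma$ gives equality. Then all
members of \eqref{chain} are equal and positive. Since $2\alpha>1$, equality
in Minkowski's inequality means that the sets $\Omega_k$ of positive measure
coincide. By Lemma~\ref{sets}, this common set is a disc. After a
translation, a dilation and possibly a conjugation, we have
$n_\gamma=d\,\mathbf 1_\D$ with an integer $d\ge1$.

Equality in the last step of \eqref{chain} shows that
$\cL_{1/2}(\psi_Z\circ\gamma)=2\pi d\,|V_\D(Z)|$ for almost every $Z$. Both
sides are continuous in $Z$, by \eqref{stereo} and dominated convergence. So
we may take $Z=(0,1)$, for which $\psi_Z(\D)$ is the upper hemisphere and
$V_\D(Z)=(0,0,\pi)$. Write
$$
\psi_Z\circ\gamma=(f,g),\qquad f=\frac{2\gamma}{1+|\gamma|^2},\qquad
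g=\frac{1-|\gamma|^2}{1+|\gamma|^2}.
$$
By \eqref{douglas}, \eqref{area} and \eqref{proj},
$$
\sum_m|m|\big(|\hat f_m|^2+|\hat g_m|^2\big)=d=\sum_m m|\hat f_m|^2 .
$$
Thus $g$ is constant and $\hat f_m=0$ for $m<0$. It follows that $|\gamma|$
is a positive constant and that $\gamma$ is a constant multiple of $f$. So
$\gamma/|\gamma|$ is the boundary value of an inner function with finite
Dirichlet integral. Every nonconstant such function is a Blaschke product of
finite degree \cite[Ch.~7]{Primer}.
\end{proof}

\begin{thm}
\label{solution}
Let $1/2<\alpha<1$, $l>0$ and $R=(l/\ell_\alpha)^\alpha$. The maximum in
\eqref{problem} is $\pi R^2$. The maximizers are exactly the curves
\begin{equation}
\label{mobius}
\gamma(x)=c+Re^{i\theta}\,\frac{e^{ix}-b}{1-\bar b\,e^{ix}},
\qquad c\in\C,\quad\theta\in\R,\quad b\in\D .
\end{equation}
\end{thm}

\begin{proof}
An integer $n$ satisfies $n\le|n|^{2\alpha}$, with equality only for $n=0$
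and $n=1$. By Theorem~\ref{main}, $\cA(\gamma)\le\pi R^2$. Among the curves
giving equality in \eqref{iso}, those whose winding number takes only the
values $0$ and $1$ are the ones with $\gamma=c+RB(e^{ix})$ and $B$ of degree
one.
\end{proof}

\begin{rem}
This rigidity is lost at $\alpha=1/2$. There \eqref{douglas} and \eqref{area}
give
\begin{equation}
\label{half}
\cA(\gamma)\le\pi\,\cL_{1/2}(\gamma)/\ell_{1/2},
\end{equation}
with equality whenever $\tilde\gamma$ is holomorphic. Every smooth Jordan
curve is then optimal for a suitable parametrization.
\end{rem}

The next two remarks explain the form of \eqref{length}.

\begin{rem}
\label{rem:RL}
Theorem~\ref{solution} fails if $\cL_\alpha(\gamma)$ is replaced by
$\int_0^{2\pi}|\RL{\alpha}\gamma|^{1/\alpha}dx$. For
$\gamma=e^{ix}+\varepsilon e^{2ix}$ we have
$\cA(\gamma)/\pi=1+2\varepsilon^2$, whereas
$$
\left(\frac1{2\pi}\int_0^{2\pi}|\RL{\alpha}\gamma|^{1/\alpha}dx\right)^{2\alpha}
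=1+\frac{4^\alpha}{2\alpha}\,\varepsilon^2+O(\varepsilon^3).
$$
Since $4^\alpha<4\alpha$ for $1/2<\alpha<1$, this curve does better than
$e^{ix}$ when $\varepsilon$ is small.
\end{rem}

\begin{rem}
In \eqref{length} the memory begins before the interval of integration, as in
\cite[Section~3.2]{AFT}. If both begin at $0$, so that only $0<t<x$ is
allowed, then the area is not controlled at all. Take
$\phi\in C_c^\infty(\R;\C)$ enclosing a positive area, and set
$\gamma(x)=\phi(\varepsilon\log\frac{x}{2\pi-x})$ on $(0,2\pi)$. Its area does
not depend on $\varepsilon$. In the variable $y=\log\frac{x}{2\pi-x}$, the
truncated functional equals
$$
\int_0^\infty\!\!\int_\R
\frac{|\phi(\varepsilon y)-\phi(\varepsilon(y-h))|^p}{4\sinh^2(h/2)}\,dy\,dh
\le\varepsilon^{p-1}\|\phi'\|_{L^p}^p\int_0^\infty\frac{h^p\,dh}{4\sinh^2(h/2)},
$$
which tends to zero with $\varepsilon$.
\end{rem}


\subsection{An extension to other exponents}
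\label{sec4}

We now let the order and the exponent vary independently. For $0<\alpha<1$
and $1\le q<\infty$, consider the energy
$$
\cL_{\alpha,q}(\gamma)=\frac12\int_0^{2\pi}\!\!\int_0^{2\pi}
\frac{|\gamma(x)-\gamma(y)|^q}{|e^{ix}-e^{iy}|^{1+\alpha q}}\,dx\,dy,
$$
which reduces to \eqref{chord} when $q=1/\alpha$. Let $\ell_{\alpha,q}$ be
its value on $e^{ix}$. This circle is optimal precisely when
\begin{equation}
\label{isoq}
\cA(\gamma)\le\pi\left(\frac{\cL_{\alpha,q}(\gamma)}{\ell_{\alpha,q}}\right)^{2/q}.
\end{equation}

\begin{thm}
\label{range}
Let $0<\alpha<1$ and $1\le q<\infty$. Inequality \eqref{isoq} holds for all
smooth closed curves if and only if
$$
\frac1\alpha\le q\le\frac1{1-\alpha}.
$$
In this range it holds whenever $\cL_{\alpha,q}(\gamma)<\infty$. If moreover
$q>1/\alpha$, then equality holds only for $\gamma(x)=c_0+c_1e^{ix}$ with
$c_0,c_1\in\C$.
\end{thm}

\begin{proof}
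Put $s=1+(1-\alpha)q>1$. The stated range is described by $s\le q$ and
$s\le2$. Let $\mu$ be the probability measure on $[0,2\pi]^2$ with density
proportional to $|e^{ix}-e^{iy}|^{s-2}$, and let
$$
Q(x,y)=\frac{|\gamma(x)-\gamma(y)|}{|e^{ix}-e^{iy}|}.
$$
The right side of \eqref{isoq} is $\pi\|Q\|_{L^q(\mu)}^2$.

Suppose that $s\le\min\{q,2\}$. Then
$$
\pi\|Q\|^2_{L^q(\mu)}\ge\pi\|Q\|^2_{L^s(\mu)}
=\pi\left(\frac{\cL_{1/s}(\gamma)}{\ell_{1/s}}\right)^{2/s}\ge\cA(\gamma).
$$
The first step is H\"older's inequality. The last is Theorem~\ref{solution}
if $s<2$, and \eqref{half} if $s=2$. When $q>1/\alpha$ we have $q>s$, so
equality forces $Q$ to be constant almost everywhere. Then $\gamma$ has a
Lipschitz representative that multiplies all chords of the unit circle by the
same factor. Hence $\gamma=c_0+c_1e^{\pm ix}$, and the sign is fixed by
$\cA(\gamma)\ge0$.

Suppose that $q<1/\alpha$. Take $\phi\in C_c^\infty((-1,1);\C)$ enclosing a
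positive area, and set $\gamma(x)=\phi(x/\varepsilon)$ for $|x|\le\pi$. The
area does not depend on $\varepsilon$, while scaling gives
$\cL_{\alpha,q}(\gamma)=O(\varepsilon^{1-\alpha q})$. So \eqref{isoq} fails.

Finally, suppose that $s>2$, and take $\gamma=e^{ix}+\varepsilon e^{iNx}$
with $N\ge2$. Then $\cA(\gamma)/\pi=1+N\varepsilon^2$ and
$$
Q=\big|1+\varepsilon\,\Phi_N(x-y)\,e^{i(N-1)(x+y)/2}\big|,\qquad
\Phi_N(t)=\frac{\sin(Nt/2)}{\sin(t/2)}.
$$
Expanding in $\varepsilon$ and integrating first with $x-y$ fixed, we get
$$
\|Q\|_{L^q(\mu)}^2=1+\frac q2\,\varepsilon^2\int\Phi_N(x-y)^2\,d\mu+O(\varepsilon^3).
$$
Now $\Phi_N^2/N$ is the Fej\'er kernel, and the density of $\mu$ is a
continuous function of $x-y$ that vanishes at $0$. Therefore
$\int\Phi_N^2\,d\mu=o(N)$. Choosing first $N$ large and then $\varepsilon$
small, we violate \eqref{isoq}.
\end{proof}


\subsection{Dependence on the order}
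\label{sec5}

For a $C^1$ curve of ordinary length $L$, one has
$(p-1)\cL_\alpha(\gamma)\to L$ as $\alpha\to1$ (cf.\ \cite{BBM1}). Indeed,
the measure $(p-1)t^{p-2}dt$ on $(0,1)$ has mass one and concentrates at
$t=0$, while the part of \eqref{length} with $t>1$ stays bounded. In
particular, $(p-1)\ell_\alpha\to2\pi$. So \eqref{iso} tends to
$4\pi\int n_\gamma^2\le L^2$, and the classical isoperimetric inequality is
recovered with its best constant.

Following \cite[Section~3.3]{AFT}, we may also regard the order as one of the
unknowns. Given $R>0$, consider the problem
\begin{equation}
\label{free}
\cL_\alpha(\gamma)\longrightarrow\min,\qquad \cA(\gamma)=\pi R^2,\qquad
\tfrac12\le\alpha<1 .
\end{equation}
Let $\Psi=\Gamma'/\Gamma$.

\begin{thm}
Problem \eqref{free} has a solution, and its optimal order is unique. If
$R\le1$, this order is $1/2$. If $R>1$, it is the only root in $(1/2,1)$ of
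\begin{equation}
\label{order}
\Psi\Big(\frac1{2\alpha}\Big)-\Psi\Big(\frac1\alpha-1\Big)=\log R,
\end{equation}
and the optimal curves are the circles \eqref{mobius}.
\end{thm}

\begin{proof}
By Theorem~\ref{solution} and \eqref{half}, the minimum over $\gamma$ at a
fixed order is $M(p)=R^p\ell_{1/p}$, where $1<p\le2$. The integral in
\eqref{ell} and H\"older's inequality show that $\log M$ is strictly convex.
Its derivative is
$$
\log R+\Psi(p-1)-\Psi(p/2),
$$
which tends to $-\infty$ as $p\to1$ and equals $\log R$ at $p=2$. Thus $M$ is
smallest at $p=2$ if $R\le1$, and at the unique zero of this derivative if
$R>1$. In the second case Theorem~\ref{solution} identifies the curves.
\end{proof}

\begin{example}
Let $R=\frac12e^{\pi/2}\approx2.405$. Since
$\Psi(3/4)-\Psi(1/2)=\pi/2-\log2$, equation \eqref{order} gives
$\alpha=2/3$. So the curve $Re^{ix}$ and the order $2/3$ form a global
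solution of \eqref{free}.
\end{example}


\begin{thebibliography}{99}

\bibitem{AFT}
R. Almeida, R. A. C. Ferreira and D. F. M. Torres,
Isoperimetric problems of the calculus of variations with fractional
derivatives, Acta Math. Sci. Ser. B {\bf 32} (2012), 619--630.

\bibitem{AL}
F. J. Almgren and E. H. Lieb,
Symmetric decreasing rearrangement is sometimes continuous,
J. Amer. Math. Soc. {\bf 2} (1989), 683--773.

\bibitem{AFP}
L. Ambrosio, N. Fusco and D. Pallara,
{\it Functions of Bounded Variation and Free Discontinuity Problems},
Oxford University Press, 2000.

\bibitem{BP}
T. F. Banchoff and W. F. Pohl,
A generalization of the isoperimetric inequality,
J.~Differential Geom. {\bf 6} (1971), 175--192.

\bibitem{BBM1}
J. Bourgain, H. Brezis and P. Mironescu,
Another look at Sobolev spaces, in {\it Optimal Control and Partial
Differential Equations}, IOS Press, 2001, 439--455.

\bibitem{BBM2}
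J. Bourgain, H. Brezis and P. Mironescu,
Lifting, degree, and distributional Jacobian revisited,
Comm. Pure Appl. Math. {\bf 58} (2005), 529--551.

\bibitem{Burgeth}
B. Burgeth,
A Schwarz lemma for harmonic and hyperbolic-harmonic functions in higher
dimensions, Manuscripta Math. {\bf 77} (1992), 283--291.

\bibitem{DLI}
C. De Lellis and D. Inauen,
Fractional Sobolev regularity for the Brouwer degree,
Comm. Partial Differential Equations {\bf 42} (2017), 1510--1523.

\bibitem{Douglas}
J. Douglas, Solution of the problem of Plateau,
Trans. Amer. Math. Soc. {\bf 33} (1931), 263--321.

\bibitem{Primer}
O. El-Fallah, K. Kellay, J. Mashreghi and T. Ransford,
{\it A Primer on the Dirichlet Space}, Cambridge University Press, 2014.

\bibitem{FI}
R. L. Frank and P. Ivanisvili,
Sharp comparison between the perimeter and its fractional analogue in two
dimensions, arXiv:2609.14513 (2026).

\bibitem{FS}
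R. L. Frank and R. Seiringer,
Non-linear ground state representations and sharp Hardy inequalities,
J. Funct. Anal. {\bf 255} (2008), 3407--3430.

\bibitem{Ledoux}
M. Ledoux,
Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss
space, Bull. Sci. Math. {\bf 118} (1994), 485--510.

\bibitem{LL}
E. H. Lieb and M. Loss, {\it Analysis}, 2nd ed., Amer. Math. Soc., 2001.

\bibitem{LYYYZ}
X. Lin, D. Yang, S. Yang, W. Yuan and Y. Zhang,
A sharp planar fractional isoperimetric inequality, arXiv:2609.19052 (2026).

\bibitem{MMS}
D. Martino, K. Mazowiecka and A. Schikorra,
On minimizing $W^{s,1/s}$-maps between circles, preprint.

\bibitem{Olbermann}
H. Olbermann,
Integrability of the Brouwer degree for irregular arguments,
Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire {\bf 34} (2017), 933--959.

\bibitem{SKM}
S. G. Samko, A. A. Kilbas and O. I. Marichev,
{\it Fractional Integrals and Derivatives}, Gordon and Breach, 1993.

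\bibitem{Young}
L. C. Young,
An inequality of the H\"older type, connected with Stieltjes integration,
Acta Math. {\bf 67} (1936), 251--282.

\bibitem{Zust}
R. Z\"ust,
Functions of bounded fractional variation and fractal currents,
Geom. Funct. Anal. {\bf 29} (2019), 1235--1294.

\bibitem{Zygmund}
A. Zygmund, {\it Trigonometric Series}, Vol.~II, 2nd ed.,
Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
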